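# Lower and Upper Subdifferential Optimality Conditions via Boundary Majorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich obtained two independent necessary conditions for constrained nonsmooth minimization, one with basic subgradients of the cost and one with its Fréchet upper subgradients. For closed constraint sets in Asplund spaces we derive both, in their basic normal cone form, from a single condition. It uses functions that majorize the cost only on the boundaries of shrinking neighborhoods, and it is strictly stronger than the conditions given by all ordinary majorants, already for piecewise linear data. We prove that it is complete for Lipschitz costs on separable Asplund spaces and for continuous costs in finite dimensions: every weak\* compact set that can replace the subdifferential of the cost in Fermat's rule for sums contains a set produced in this way. For Lipschitz costs on weakly compactly generated Asplund spaces, and for arbitrary costs in finite dimensions, we compute the largest upper subdifferential valid in this sense. Applications to operator, functional, and equilibrium constraints are given.

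**Mathematics Subject Classifications (2020):** 49J52, 49K27, 90C48.

**Key words:** nonsmooth optimization, necessary optimality conditions, lower and upper subgradients, Asplund spaces, Perron's method, equilibrium constraints.

## 1 Introduction

We study first-order necessary conditions for the problem

$$\text{minimize }\varphi(x)\text{ subject to }x\in\Omega,\tag{1.1}$$

where $\Omega$ is a closed subset of an Asplund space $X$ and $\varphi\colon X\to[-\infty,\infty]$ is finite at the local minimizer $\bar x$. In [12, Theorem 3.1], Mordukhovich proved two conditions involving the basic normal cone $N(\bar x;\Omega)$. The *lower subdifferential* condition

$$0\in\partial\varphi(\bar x)+N(\bar x;\Omega)\tag{1.2}$$

holds for Lipschitz costs, and also for lower semicontinuous (l.s.c.) costs under qualification and normal compactness assumptions. The *upper subdifferential* condition

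$$-\widehat\partial^+\varphi(\bar x)\subset N(\bar x;\Omega)\tag{1.3}$$

holds for every cost, but is void when there are no Fréchet upper subgradients. Neither condition implies the other. The results of [12] on intersections, set-valued constraints, and equilibrium constraints follow from these two by normal cone calculus.

Both conditions assert that $0\in C+N(\bar x;\Omega)$ for sets $C$ built from the cost alone, namely $C=\partial\varphi(\bar x)$ and $C=\{x^*\}$ with $x^*\in\widehat\partial^+\varphi(\bar x)$. We ask which sets can be used in this way. Call $C$ a *Fermat set* of $\varphi$ at $\bar x$ if $0\in C+\partial g(\bar x)$ whenever $g$ is l.s.c., finite at $\bar x$, and $\bar x$ locally minimizes $\varphi+g$. This is equivalent to validity for all closed constraint sets once a linear variable is added to the cost (Proposition 2.2).

Our answer uses *boundary majorants*. These are functions $\psi$ on the closure of a neighborhood $V$ of $\bar x$ that satisfy $\psi(\bar x)\le\varphi(\bar x)$ and $\psi\ge\varphi$ on the boundary of $V$. A shrinking sequence $\Psi$ of them has a limiting subdifferential $\partial\Psi$. The main results are as follows.

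1. In every Asplund space one has $0\in\partial\Psi+N(\bar x;\Omega)$, under the assumptions of (1.2) imposed on $\Psi$ instead of $\varphi$ (Theorem 3.1). This contains (1.2) and (1.3). In a piecewise linear example it rejects a point at which (1.2) holds for every ordinary l.s.c. majorant of the cost.

2. If $\varphi$ is Lipschitz and $X$ is separable and Asplund, or $\varphi$ is continuous and $\dim X<\infty$, then a weak\* compact set is a Fermat set *if and only if* it contains $\partial\Psi$ for some Lipschitzian sequence $\Psi$. A variant holds for Lipschitz costs on weakly compactly generated (WCG) Asplund spaces (Theorem 4.2).

3. Let $\Gamma(\bar x)$ consist of the Lipschitz curves $\gamma\colon[0,t_0]\to X$, $t_0>0$, that start at $\bar x$ and lie in a finite-dimensional subspace. Put
$$\partial_c^+\varphi(\bar x):=\Big\{x^*\ \Big|\ \liminf_{t\downarrow0}\frac{\varphi(\gamma(t))-\varphi(\bar x)-\langle x^*,\gamma(t)-\bar x\rangle}{t}\le0\ \text{ for all }\gamma\in\Gamma(\bar x)\Big\}.\tag{1.4}$$
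In WCG Asplund spaces, (1.3) holds with this larger set if $\varphi$ is Lipschitz or $\Omega$ is sequentially normally compact. If $\varphi$ is Lipschitz or $\dim X<\infty$, it consists exactly of the $x^*$ for which $\{x^*\}$ is a Fermat set (Theorem 4.4).

The closest earlier extensions of (1.3) rest on majorization in a whole neighborhood, up to a first-order error. They include the upper convex approximations of Pshenichnyi [16], exhausters and their abstract versions [4], and the difference rules of Mordukhovich, Nam, and Yen [14]. Recent applications such as [17] use Fréchet upper subgradients. For Dini–Hadamard upper subgradients of Lipschitz costs, the inclusion in item 3 is implicit in the known agreement of basic and approximate subdifferentials on WCG Asplund spaces [7, 15]. We are not aware of an earlier description of all Fermat sets, or of the largest upper subdifferential.

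Another line of work refines the normal cone or weakens the constraint qualifications; see [6, 10, 11]. Our completeness statements concern conditions that see the constraints through the basic normal cone. They make no comparison with conditions that use finer information about $\Omega$.

The proofs adapt Ishii's version of Perron's method [8], Ioffe's restriction to finite-dimensional subspaces [7], and the classical construction of descent curves reviewed in [5].

Section 2 collects definitions and tools. Section 3 proves the majorant condition, and Section 4 treats its completeness and the set (1.4). Sections 5 and 6 deal with operator, functional, and equilibrium constraints.

Throughout, $X\ne\{0\}$ and $Y$ are Asplund spaces, $\mathbb B^*$ is the closed dual unit ball, $\operatorname{cl}^*$ denotes weak\* closure, and $\delta(\cdot;\Omega)$ is the indicator function. For a subspace $E$, the set $C|_E$ consists of the restrictions to $E$ of the elements of $C$. In the proofs of Sections 3 and 4 we normalize $\bar x=0$ and $\varphi(\bar x)=0$.

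## 2 Preliminaries

We follow [12, 13]. The Fréchet subdifferential $\widehat\partial f(x)$ consists of all $x^*$ with $f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|)$. We put $\widehat\partial^+f:=-\widehat\partial(-f)$ and $\widehat N(x;\Omega):=\widehat\partial\delta(x;\Omega)$.

For closed $\Omega$, the cone $N(\bar x;\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$. The set $\Omega$ is *sequentially normally compact* (SNC) at $\bar x$ if every such sequence that is weak\* null is norm null.

For l.s.c. $f$, the sets $\partial f(\bar x)$ and $\partial^\infty f(\bar x)$ consist of the $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, belongs to $N((\bar x,f(\bar x));\operatorname{epi}f)$. Equivalently, $\partial f(\bar x)$ is the set of weak\* limits of $x_k^*\in\widehat\partial f(x_k)$ with $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$. The function is *SNEC* at $\bar x$ if its epigraph is SNC at $(\bar x,f(\bar x))$.

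We use four known facts.

**(F1)** Bounded sequences in $X^*$ have weak\* convergent subsequences; see [13].

**(F2)** *Fuzzy sum rule* [13, Theorem 2.33]. Let $u$ locally minimize a finite sum of l.s.c. functions $f_i$ that are finite at $u$, all but one being Lipschitz around $u$. For each $\eta>0$ there are $u_i^*\in\widehat\partial f_i(u_i)$ with $\|u_i-u\|\le\eta$, $|f_i(u_i)-f_i(u)|\le\eta$, and $\|\sum u_i^*\|\le\eta$.

**(F3)** *Fuzzy intersection rule* [13, Lemma 3.1]. Let $\Omega_1,\Omega_2$ be closed, $z^*\in\widehat N(z;\Omega_1\cap\Omega_2)$, and $\eta>0$. There are $\lambda\ge0$ and $z_i^*\in\widehat N(z_i;\Omega_i)$ with $\|z_i-z\|\le\eta$ and
$$\|\lambda z^*-z_1^*-z_2^*\|\le\eta,\qquad\big|\max\{\lambda,\|z_1^*\|\}-1\big|\le\eta.$$

**(F4)** If $X$ is WCG and $A_1\supset A_2\supset\cdots$ are bounded in $X^*$, then each point of $\bigcap_k\operatorname{cl}^*A_k$ is the weak\* limit of a sequence $x_k^*\in A_k$; see [3] and [13, Lemma 3.58].

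From now on $\varphi$ is finite at $\bar x$.

**Definition 2.1 (Fermat sets).** An l.s.c. function $g\colon X\to(-\infty,\infty]$ is *admissible* for $\varphi$ at $\bar x$ if $g(\bar x)=0$ and $g\ge\varphi(\bar x)-\varphi$ near $\bar x$. A set $C\subset X^*$ is a *Fermat set* of $\varphi$ at $\bar x$ if $0\in C+\partial g(\bar x)$ for every admissible $g$.

If $\bar x$ is a local solution of (1.1), then $\delta(\cdot;\Omega)$ is admissible. Hence $0\in C+N(\bar x;\Omega)$ for every Fermat set $C$.

**Proposition 2.2 (Fermat sets and geometric constraints).** *The set $C$ is a Fermat set if and only if*
$$0\in C\times\{1\}+N((\bar x,0);\Omega')$$
*for every closed $\Omega'\subset X\times\mathbb R$ on which $(\bar x,0)$ locally minimizes $\varphi(x)+\alpha$.*

**Proof.** For sufficiency take $\Omega'=\operatorname{epi}g$. Conversely, given $\Omega'$ and a small $r>0$, the function
$$g(x):=\min\{\alpha\in[-r,r]\mid(x,\alpha)\in\Omega'\},\qquad\min\emptyset:=\infty,$$
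is admissible. Near $(\bar x,0)$ the set $\Omega'$ lies between the graph and the epigraph of $g$. Therefore $x^*\in\partial g(\bar x)$ implies $(x^*,-1)\in N((\bar x,0);\Omega')$. $\square$

**Definition 2.3 (boundary majorants).** A *boundary majorant* of $\varphi$ at $\bar x$ is a pair $(V,\psi)$ such that $V$ is a bounded open neighborhood of $\bar x$, the function $\psi\colon\operatorname{cl}V\to(-\infty,\infty]$ is l.s.c. and bounded below, and
$$\psi(\bar x)\le\varphi(\bar x),\qquad\psi\ge\varphi\ \text{ on }\operatorname{bd}V.$$
Its *size* is $\operatorname{diam}V+\varphi(\bar x)-\inf\psi$. It has *rank* $L$ if $\psi$ is locally Lipschitz on $V$ with constant $L$. A *majorizing sequence* $\Psi=(V_k,\psi_k)$ is a sequence of boundary majorants whose sizes tend to zero. It is *Lipschitzian* if its members have a common rank.

Given $\Psi$, consider all sequences
$$z_j^*\in\widehat N((x_j,\mu_j);\operatorname{epi}\psi_{k_j})\quad\text{with }k_j\to\infty,\ x_j\in V_{k_j},\ \mu_j\to\varphi(\bar x).$$
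Let $N\Psi$ be the cone of their weak\* limits, and put
$$\partial\Psi:=\{x^*\mid(x^*,-1)\in N\Psi\},\qquad\partial^\infty\Psi:=\{x^*\mid(x^*,0)\in N\Psi\}.$$
We call $\Psi$ *SNEC* if every such sequence that is weak\* null is norm null.

Suppose that $\Psi$ is Lipschitzian of rank $L$. The normals $(x^*,-\lambda)$ above then satisfy $\|x^*\|\le L\lambda$. Hence $\Psi$ is SNEC and $\partial^\infty\Psi=\{0\}$. Moreover, $\partial\Psi$ is the set of weak\* limits of $x_j^*\in\widehat\partial\psi_{k_j}(x_j)$ with $k_j\to\infty$, $x_j\in V_{k_j}$, and $\psi_{k_j}(x_j)\to\varphi(\bar x)$.

**Lemma 2.4 (comparison on the boundary).** *Let $V$ be an open neighborhood of $a$. Let $\psi,g$ be l.s.c. and bounded below on $\operatorname{cl}V$, finite at $a$, and such that $\psi+g\ge\psi(a)+g(a)$ on $\operatorname{bd}V$. Let $\varepsilon>0$.*

(i) *Some $u\in V$ with $(\psi+g)(u)\le(\psi+g)(a)$ minimizes $\psi+g+\varepsilon\|\cdot-u\|$ on $\operatorname{cl}V$.*

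(ii) *If $\psi$ is locally Lipschitz on $V$, there are $x,y\in V$, $x^*\in\widehat\partial\psi(x)$, and $y^*\in\widehat\partial g(y)$ with*
$$\|x^*+y^*\|\le\varepsilon,\qquad\psi(x)+g(y)\le\psi(a)+g(a)+\varepsilon.$$

**Proof.** Ekeland's principle gives $u\in\operatorname{cl}V$ with the minimizing property in (i) and with
$$(\psi+g)(u)+\varepsilon\|u-a\|\le(\psi+g)(a).$$
This inequality excludes $u\in\operatorname{bd}V$. For (ii), use (i) with $\varepsilon/2$ and apply (F2). $\square$

## 3 Majorant Conditions under Geometric Constraints

We begin with the condition that contains (1.2) and (1.3).

**Theorem 3.1 (majorant conditions for geometric constraints).** *Let $X$ be Asplund, and let $\Psi$ be a majorizing sequence of $\varphi$ at $\bar x$.*

(i) *If $\Psi$ is Lipschitzian, then $\partial\Psi$ is a Fermat set.*

(ii) *Let $\bar x$ be a local solution of (1.1) with $\Omega$ closed. Assume that $\partial^\infty\Psi\cap(-N(\bar x;\Omega))=\{0\}$, and that $\Omega$ is SNC at $\bar x$ or $\Psi$ is SNEC. Then*
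$$0\in\partial\Psi+N(\bar x;\Omega).\tag{3.1}$$
*Both assumptions hold if $\Psi$ is Lipschitzian.*

**Proof.** Let $g$ be admissible. For large $k$ it is bounded below on $\operatorname{cl}V_k$, and
$$\psi_k+g\ge0\ge\psi_k(0)+g(0)\quad\text{on }\operatorname{bd}V_k.$$
Thus Lemma 2.4 applies with $a=0$ and $\varepsilon=1/k$.

In case (i) we obtain $x_k,y_k\in V_k$, $x_k^*\in\widehat\partial\psi_k(x_k)$, and $y_k^*\in\widehat\partial g(y_k)$ with
$$\|x_k^*+y_k^*\|\le1/k,\qquad\psi_k(x_k)+g(y_k)\le1/k.$$
Both $\psi_k(x_k)$ and $g(y_k)$ have nonnegative lower limits, so both tend to zero. The sequence $x_k^*$ is bounded. By (F1), a subsequence converges weak\* to some $x^*$. Then $x^*\in\partial\Psi$ and $-x^*\in\partial g(0)$.

In case (ii) take $g=\delta(\cdot;\Omega)$. Lemma 2.4(i) gives $u_k\in V_k\cap\Omega$ with $\psi_k(u_k)\to0$ such that $(u_k,\psi_k(u_k))$ minimizes $\mu+\|x-u_k\|/k$ over the closed set $\operatorname{epi}\psi_k\cap(\Omega\times\mathbb R)$. By (F2), this set has Fréchet normals within $2/k$ of $(0,-1)$ at points arbitrarily close to $(u_k,\psi_k(u_k))$.

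Applying (F3) to these normals, we find $\lambda_k\ge0$,
$$a_k^*\in\widehat N((x_k,\mu_k);\operatorname{epi}\psi_k),\qquad b_k^*\in\widehat N(y_k;\Omega),$$
with $x_k,y_k\in V_k$, $\mu_k\to0$, and
$$\|a_k^*+(b_k^*,\lambda_k)\|\to0,\qquad\max\{\lambda_k,\|a_k^*\|\}\to1.\tag{3.2}$$
Along a subsequence, $\lambda_k\to\lambda$ and $b_k^*\to b^*\in N(0;\Omega)$ weak\*. Hence $(-b^*,-\lambda)\in N\Psi$.

If $\lambda=0$, the qualification condition gives $b^*=0$, so $a_k^*$ and $b_k^*$ are weak\* null. Either compactness assumption, together with the first relation in (3.2), then gives $\|a_k^*\|\to0$. This contradicts the second relation. Thus $\lambda>0$, and division by $\lambda$ yields (3.1). $\square$

If $\varphi$ is l.s.c. around $\bar x$, its restrictions to shrinking balls form a majorizing sequence. For this sequence, $\partial\Psi$, $\partial^\infty\Psi$, and the SNEC property are those of $\varphi$, and (ii) becomes [12, Theorem 3.1(ii)]. The same construction applies to any *ordinary majorant*, that is, an l.s.c. function $\theta\ge\varphi$ near $\bar x$ with $\theta(\bar x)=\varphi(\bar x)$.

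For the upper condition it suffices to control $\varphi$ on a sequence of spheres; compare the stationarity notions in [9]. Put
$$\partial_s^+\varphi(\bar x):=\Big\{x^*\ \Big|\ \liminf_{r\downarrow0}\ \sup_{\|h\|=r}\frac{\varphi(\bar x+h)-\varphi(\bar x)-\langle x^*,h\rangle}{r}\le0\Big\}\supset\widehat\partial^+\varphi(\bar x).$$

**Corollary 3.2 (upper conditions along spheres).** *In any Asplund space, $\{x^*\}$ is a Fermat set for every $x^*\in\partial_s^+\varphi(\bar x)$. In particular, (1.3) holds with $\partial_s^+$ in place of $\widehat\partial^+$.*

**Proof.** For suitable $r_k\downarrow0$ and $\varepsilon_k\downarrow0$, the functions $\langle x^*,x\rangle+\varepsilon_k\|x\|$ on the balls of radius $r_k$ form a Lipschitzian majorizing sequence with $\partial\Psi=\{x^*\}$. $\square$

The next example shows that boundary majorants give more than ordinary ones, even for piecewise linear data. It was suggested by Blackwell's example of a set that is neither approachable nor excludable [2].

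**Example 3.3 (ordinary majorants do not suffice).** For $x=(s,t)\in\mathbb R^2$ let
$$\varphi(x):=\min\{|s|,|t|\},\qquad g(x):=\min\{-s/3,\ |s|-t/3\}.$$
Consider minimizing $\Phi(x,\alpha):=\varphi(x)+\alpha$ over $\Omega:=\operatorname{epi}g$. We claim that Theorem 3.1 rejects the origin, although
$$0\in\partial\theta(0)+N(0;\Omega)\quad\text{for every ordinary majorant }\theta\text{ of }\Phi.\tag{3.3}$$
Note that $\widehat\partial^+\Phi(0)=\emptyset$, and that $(x^*,-1)\in N(0;\Omega)$ exactly when $x^*$ belongs to
$$D:=\partial g(0)=\{(-\tfrac13,0)\}\cup\big([-1,1]\times\{-\tfrac13\}\big).$$

We use a scaling observation. Let $\beta=\pm1$, and let $(V,\psi)$ be a boundary majorant of $\beta\varphi$ of finite rank whose Fréchet subgradients on $V$ lie in a closed set $K$. Choose $m>\sup_{\operatorname{cl}V}(\beta\varphi-\psi)$. Then $\psi(x)+\beta\alpha+|\alpha|/k$ is a boundary majorant of $\beta\Phi$ on $V\times(-mk,mk)$. Since $\Phi$ is positively homogeneous, shrinking its graph by the factor $k^{-2}$ gives a Lipschitzian majorizing sequence with $\partial\Psi\subset K\times\{\beta\}$.

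First take
$$\psi(x):=\max\{|s|-1,0\}+\max\{-t,t/4\}$$
on the triangle $V:=\{|s|<1+t,\ t<4\}$. We have $\psi(0)=0$, $\psi\ge|t|$ on the slanted sides, and $\psi\ge|s|$ on the top side. Thus $(V,\psi)$ is a boundary majorant of $\varphi$. Since $|s|\ge1$ forces $t>0$ in $V$, its subgradients lie in
$$T:=\big(\{0\}\times[-1,\tfrac14]\big)\cup\big([-1,1]\times\{\tfrac14\}\big).$$
As $T\cap(-D)=\emptyset$, condition (3.1) fails at the origin.

Next put $\eta(x):=|s-1|-(t+2)/3$. On the closure of $V:=(-1,2)\times(-1,1)$ define
$$\psi:=\min\{-s/3,\eta\}\ \text{ for }s\le1,\qquad\psi:=\eta\ \text{ for }s\ge1.$$
Since $\eta(1,t)<-1/3$ for $t>-1$, this function is Lipschitz and its Fréchet subgradients on $V$ lie in $D$. Also $\psi(0)=0$, $\psi\ge0$ on the vertical sides, and $\psi\ge-\min\{|s|,1\}$ on the horizontal sides. Thus it is a boundary majorant of $-\varphi$.

By Theorem 3.1(i), the set $D\times\{-1\}\subset N(0;\Omega)$ is a Fermat set of $-\Phi$. Every ordinary majorant of $\Phi$ is admissible for $-\Phi$, which proves (3.3).

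## 4 Completeness and the Largest Upper Subdifferential

To prove a converse of Theorem 3.1 we must construct boundary majorants from the Fermat property alone. We obtain them from an obstacle problem.

**Lemma 4.1 (Perron construction).** *Let $E\neq\{0\}$ be a finite-dimensional normed space, and let $f\colon E\to\mathbb R$ be a uniform limit of Lipschitz functions. Let $O\subset R\mathbb B^*$ be open in $E^*$, and put $U:=\{x\in E\mid\|x\|<r\}$ with $r>0$. There is a continuous $w\colon E\to\mathbb R$ such that:*

(i) *$w\le f$, with equality outside $U$;*

(ii) *$\widehat\partial^+w(x)\cap O=\emptyset$ for $x\in U$;*

(iii) *$\widehat\partial w(x)\subset\operatorname{cl}O$ whenever $w(x)<f(x)$;*

(iv) *$w\ge\inf f-2(R+1)r$ on $\operatorname{cl}U$, and if $f$ is $\ell$-Lipschitz, then $w$ is $L$-Lipschitz for every $L>\max\{\ell,R\}$.*

**Proof.** Let $\mathcal W$ be the family of continuous functions $v\le f$ satisfying (ii), and let $w=w_f$ be its pointwise supremum. We repeatedly use the following observation: if $v\le v'$ near $x$ and $v(x)=v'(x)$, then $\widehat\partial^+v'(x)\subset\widehat\partial^+v(x)$.

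Suppose first that $f$ is $\ell$-Lipschitz and $L>\max\{\ell,R\}$. For $z\notin U$ the function $f(z)-L\|\cdot-z\|$ belongs to $\mathcal W$, because its upper subgradients in $U$ have norm $L$. Hence $w$ is finite and satisfies (i).

For $v\in\mathcal W$ put
$$v^L(x):=\max_{y\in E}\{v(y)-L\|x-y\|\}.$$
The maximum is attained because $v\le f$ and $L>\ell$. The function $v^L$ is $L$-Lipschitz, and $v\le v^L\le f$. Let $p\in\widehat\partial^+v^L(x)$, and let $y$ be a maximizer. By the observation, $p\in\widehat\partial^+v(x)$ if $y=x$, and $\|p\|=L$ if $y\ne x$. Thus $v^L\in\mathcal W$, and so $w$ is $L$-Lipschitz.

The map $f\mapsto w_f$ preserves order and commutes with adding constants. Hence $\sup|w_f-w_{f'}|\le\sup|f-f'|$. Uniform approximation now gives continuity and (i) in general. If $\inf f$ is finite and $\|z\|=r$, then $\inf f-(R+1)\|\cdot-z\|\in\mathcal W$. This completes (iv).

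To prove (ii), suppose that $p\in\widehat\partial^+w(x)\cap O$ with $x\in U$. Choose $\eta>0$ with $p+3\eta\mathbb B^*\subset O$. Choose a ball $B\subset U$ with center $x$ and radius $\rho$ such that
$$w(y)\le w(x)+\langle p,y-x\rangle+\eta\rho\quad\text{on }\operatorname{bd}B.$$
Take $v\in\mathcal W$ with $v(x)\ge w(x)-\eta\rho$. Lemma 2.4(ii) applies on $B$ to $\psi(y):=\langle p,y-x\rangle+2\eta\|y-x\|$ and $g:=-v$. It produces an upper subgradient of $v$ in $p+3\eta\mathbb B^*$ at a point of $B$, a contradiction. In particular, $w\in\mathcal W$.

To prove (iii), suppose that $w(x)<f(x)$ and $p\in\widehat\partial w(x)\setminus\operatorname{cl}O$. Choose $\eta>0$ with $(p+2\eta\mathbb B^*)\cap O=\emptyset$, and put
$$b(y):=w(x)+\langle p,y-x\rangle-2\eta\|y-x\|+\eta\rho/2.$$
For small $\rho>0$ we have $b\le f$ on the closed ball $B$ with center $x$ and radius $\rho$, and $b<w$ on $\operatorname{bd}B$. Consider the function equal to $\max\{w,b\}$ on $B$ and to $w$ elsewhere. It is continuous, and it belongs to $\mathcal W$ by the observation. But it exceeds $w$ at $x$, a contradiction. $\square$

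For a subspace $E\subset X$ write $\varphi_E(h):=\varphi(\bar x+h)$, $h\in E$.

**Theorem 4.2 (completeness of majorant conditions).** *Let $C\subset X^*$ be nonempty and weak\* compact. Assume one of the following:*

(A) *$X$ is a WCG Asplund space and $\varphi$ is Lipschitz around $\bar x$;*

(B) *$\dim X<\infty$ and $\varphi$ is finite and continuous around $\bar x$.*

*Then these statements are equivalent:*

(a) *$C$ is a Fermat set of $\varphi$ at $\bar x$.*

(b) *$C|_E$ is a Fermat set of $\varphi_E$ at $0$ for every finite-dimensional subspace $E$.*

(c) *There is $L$ such that, for each weak\* open $W\supset C$, there are boundary majorants $(V,\psi)$ of rank $L$ and arbitrarily small size with $\widehat\partial\psi(x)\subset W$ for all $x\in V$.*

*If $X$ is separable, they are also equivalent to:*

(d) *$\partial\Psi\subset C$ for some Lipschitzian majorizing sequence $\Psi$.*

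**Proof.** (a)⇒(b). Extend a function admissible for $\varphi_E$ by $\infty$ outside $E$. The extension is admissible for $\varphi$. Its Fréchet subgradients, and hence its basic subgradients, restrict to those of the original function. This implication uses neither (A) nor (B).

(b)⇒(c). Put $R:=1+\sup_{x^*\in C}\|x^*\|$ and fix $W$. By compactness of $C$, there are a finite-dimensional subspace $E\ne\{0\}$ and $\varepsilon\in(0,1)$ such that
$$\operatorname{dist}(x^*|_E,C|_E)\le\varepsilon\ \Longrightarrow\ x^*\in W.\tag{4.1}$$
Let $O:=\{p\in E^*\mid\operatorname{dist}(p,C|_E)<\varepsilon\}$, and let $r>0$ be small.

In case (A) we may assume that $\varphi$ is $\ell$-Lipschitz on all of $X$, and we take $f:=\varphi_E$. In case (B) we take $E=X$ and let $f$ be the composition of $\varphi$ with the radial retraction onto $\operatorname{cl}U$. Let $w$ be given by Lemma 4.1.

If $w(0)=0$, then $g:=-w$ is admissible for $\varphi_E$. Since $O$ is open, Lemma 4.1(ii) gives $(-\partial g(0))\cap O=\emptyset$, contrary to (b). Therefore $w(0)<0$.

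In case (B), the function $w$ on the closure of $V:=\{w<f\}\subset U$ is a boundary majorant. Its size tends to zero with $r$, by Lemma 4.1(iv) and continuity of $\varphi$. Its Fréchet subgradients on $V$ lie in $\operatorname{cl}O\subset W\cap R\mathbb B^*$. The subgradient criterion for Lipschitz continuity [13, Theorem 3.52] shows that it has rank $R$.

In case (A), put $L:=1+\max\{\ell,R\}$, which does not depend on $W$. Define
$$\psi(x):=\min_{u\in E}\{w(u)+L\|x-u\|\},\qquad V:=\{x\in X\mid\psi(x)<\varphi(x)\}.$$
The minimum is attained, since $w=\varphi$ on $E\setminus U$ and $L>\ell$. The function $\psi$ is an $L$-Lipschitz extension of $w$. Thus $0\in V$ and $\psi=\varphi$ on $\operatorname{bd}V$.

Let $x\in V$, and let $u$ be a minimizer. Then
$$\|x-u\|\le(L-\ell)\|x-u\|<\varphi(u)-w(u)\le2Lr.$$
The last inequality holds because $\varphi-w$ is $2L$-Lipschitz on $E$ and vanishes outside $U$. It follows that $u\in U$ and $\|x\|\le(2L+1)r$. Since also $\psi(0)\ge-2Lr$, the size of $(V,\psi)$ tends to zero with $r$. Finally,
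$$\psi(x+h)-\psi(x)\le w(u+h)-w(u)\quad\text{for }h\in E.$$
Hence each $x^*\in\widehat\partial\psi(x)$ satisfies $x^*|_E\in\widehat\partial w(u)\subset\operatorname{cl}O$, and (4.1) gives $x^*\in W$.

(c)⇒(a). Let $g$ be admissible, and put
$$A_k:=\{y^*\in\widehat\partial g(y)\mid\|y\|\le1/k,\ |g(y)|\le1/k,\ \|y^*\|\le L+1\}.$$
Let $W_0$ be a convex weak\* open neighborhood of zero. Apply Lemma 2.4(ii), as in the proof of Theorem 3.1(i), to a sufficiently small boundary majorant with subgradients in $C+W_0$. This shows that $-A_k$ meets $C+2W_0$. Hence the decreasing compact sets $(-C)\cap\operatorname{cl}^*A_k$ are nonempty. They have a common point, which belongs to $\partial g(0)$ by (F4).

Now let $X$ be separable, and assume (c) with $C\subset L\mathbb B^*$. Metrize the weak\* topology on this ball. Choose weak\* open sets $W_k\supset C$ such that $W_k\cap L\mathbb B^*$ lies within distance $1/k$ of $C$. Corresponding majorants of size at most $1/k$ give (d). Finally, (d) implies (a) by Theorem 3.1(i). $\square$

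For convex $C$ there is a direct test. Write $\sigma_C(h):=\max_{x^*\in C}\langle x^*,h\rangle$.

**Theorem 4.3 (convex Fermat sets and Lipschitz curves).** *Let $C$ be nonempty, convex, and weak\* compact, and let $\varphi$ be any function finite at $\bar x$. Then statement* (b) *of Theorem 4.2 is equivalent to*
$$\liminf_{t\downarrow0}\frac1t\Big[\varphi(\gamma(t))-\varphi(\bar x)-\int_0^t\sigma_C(\dot\gamma(s))\,ds\Big]\le0\quad\text{for all }\gamma\in\Gamma(\bar x).\tag{4.2}$$
*Consequently, if* (A) *holds or $\dim X<\infty$, then $C$ is a Fermat set if and only if (4.2) holds.*

**Proof.** It suffices to show that, in finite dimensions, (4.2) is equivalent to the Fermat property.

Suppose that (4.2) fails for a curve $\gamma$ with Lipschitz constant $M>0$. Then there are $c,t_0>0$ with
$$\varphi(\gamma(t))\ge a(t):=ct+\int_0^t\sigma_C(\dot\gamma(s))\,ds\quad\text{on }[0,t_0].\tag{4.3}$$
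By sublinearity of $\sigma_C$,
$$a(t')-a(t)\ge c(t'-t)+\sigma_C(\gamma(t')-\gamma(t))\quad\text{for }t<t'.$$
Together with (4.3), this shows that $\gamma(t)\ne0$ for $t\in(0,t_0]$. Therefore
$$g(x):=\min\{-a(t)\mid t\in[0,t_0],\ \gamma(t)=x\}$$
is admissible.

Let $x^*\in\widehat\partial g(x)$ with $x\ne\gamma(t_0)$, and let $t<t_0$ attain the minimum. The vectors $h_s:=(\gamma(t+s)-x)/s$ satisfy $\|h_s\|\le M$ and
$$g(x+sh_s)-g(x)\le-s\big(c+\sigma_C(h_s)\big).$$
A cluster point $h$ of $h_s$ as $s\downarrow0$ thus satisfies $\langle x^*+p,h\rangle\le-c$ for all $p\in C$. Hence $\operatorname{dist}(-x^*,C)\ge c/M$. It follows that $0\notin C+\partial g(0)$.

Conversely, let $g$ be admissible with $0\notin C+\partial g(0)$. By compactness and lower semicontinuity, there are $c,r>0$ such that
$$\operatorname{dist}(-y^*,C)>2c\quad\text{whenever }y^*\in\widehat\partial g(y),\ \|y\|\le r,\ g(y)\le r.\tag{4.4}$$
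We may also assume that $g\ge\max\{-1,-\varphi\}$ on the closed ball of radius $r$. Put $R:=\max_{p\in C}\|p\|$, $t_0:=r/(R+1)$, and $\tau:=t_0/n$ for an integer $n\ge1$. We construct points $x_0=0,x_1,\dots,x_n$ with
$$\|x_{j+1}-x_j\|=\tau,\qquad g(x_{j+1})+\sigma_C(x_{j+1}-x_j)+c\tau\le g(x_j).\tag{4.5}$$

Suppose that $x_0,\dots,x_j$ have been found, where $j<n$. Then $\|x_j\|\le j\tau$ and $g(x_j)\le Rj\tau$. If no $x_{j+1}$ satisfies (4.5), then Lemma 2.4(ii) applies to $g$ and
$$\psi:=\sigma_C(\cdot-x_j)+c\|\cdot-x_j\|$$
on the ball with center $x_j$ and radius $\tau$. With $\varepsilon=\min\{c,\tau\}$ it gives $y^*\in\widehat\partial g(y)$ such that
$$\operatorname{dist}(-y^*,C)\le2c,\qquad\|y\|\le r,\qquad g(y)\le R(j+1)\tau+\tau\le r.$$
This contradicts (4.4), so the construction continues.

Let $\gamma_n$ be the piecewise affine curve with $\gamma_n(j\tau)=x_j$. It is $1$-Lipschitz, and summing (4.5) gives
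$$g(\gamma_n(t))+ct+\int_0^t\sigma_C(\dot\gamma_n(s))\,ds\le0$$
at its nodes. Along a subsequence, $\gamma_n\to\gamma$ uniformly and $\dot\gamma_n\to\dot\gamma$ weakly in $L^2$. The function $g$ is l.s.c. and the convex integral is weakly l.s.c. Hence the same inequality holds for $\gamma$ at every $t\in[0,t_0]$. Since $\varphi\ge-g$, we obtain (4.3), and so (4.2) fails. $\square$

For $C=\{x^*\}$, condition (4.2) says that $x^*\in\partial_c^+\varphi(\bar x)$. This leads to the sharp form of (1.3).

**Theorem 4.4 (the largest upper subdifferential).** *Let $X$ be a WCG Asplund space, and let $\varphi$ be finite at $\bar x$.*

(i) *If $\{x^*\}$ is a Fermat set, then $x^*\in\partial_c^+\varphi(\bar x)$. The converse holds if $\varphi$ is Lipschitz around $\bar x$ or $\dim X<\infty$.*

(ii) *Let $\bar x$ be a local solution of (1.1) with $\Omega$ closed. If $\varphi$ is Lipschitz around $\bar x$ or $\Omega$ is SNC at $\bar x$, then*
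$$-\partial_c^+\varphi(\bar x)\subset N(\bar x;\Omega).\tag{4.6}$$

**Proof.** Assertion (i) follows from Theorem 4.3 and the implication (a)⇒(b), which holds for every cost. It gives the Lipschitz case of (ii).

Now let $\Omega$ be SNC and $x^*\in\partial_c^+\varphi(0)$. Put
$$A_k:=\big\{u^*+\lambda x^*\ \big|\ u^*\in\widehat N(u;\Omega),\ \|u\|\le1/k,\ \lambda\ge0,\ \tfrac12\le\max\{\lambda,\|u^*\|\}\le2\big\}.$$
Fix $k$, a finite-dimensional subspace $E$, and $0<\varepsilon<1/(2k)$. By Theorem 4.3, the functional $-x^*|_E$ is a basic normal at $0$ to $\Omega\cap E$, regarded as a subset of $E$. Approximate it by a Fréchet normal and extend the error by the Hahn–Banach theorem. This gives $z^*\in\widehat N(z;\Omega\cap E)$ in $X^*$ with $\|z\|\le\varepsilon$ and $\|z^*+x^*\|\le\varepsilon$.

Apply (F3) to $\Omega$ and $E$ with $\eta=\varepsilon$. Since normals to $E$ vanish on $E$, we obtain an element of $A_k$ whose restriction to $E$ has norm at most $3\varepsilon$. Thus $0\in\operatorname{cl}^*A_k$ for every $k$.

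By (F4) there is a weak\* null sequence $u_k^*+\lambda_kx^*\in A_k$. We may assume that $\lambda_k\to\lambda$. If $\lambda=0$, the SNC property gives $\|u_k^*\|\to0$, contrary to the definition of $A_k$. Hence $\lambda>0$ and $-x^*\in N(0;\Omega)$. $\square$

The set $\partial_c^+\varphi(\bar x)$ contains $\partial_s^+\varphi(\bar x)$, by Corollary 3.2. It also contains every Dini–Hadamard upper subgradient, since these restrict to Fréchet upper subgradients on finite-dimensional subspaces. In particular, it contains the Gâteaux derivative of a Lipschitz function whenever that derivative exists.

It can be larger than all of these. Take the Lipschitz function $\varphi(x):=x\sin\ln|x|+|x|/2$ on $\Omega=\mathbb R$, with $\varphi(0):=0$. Since $\varphi(r)+\varphi(-r)=r$ for $r>0$, the sets $\widehat\partial^+\varphi(0)$ and $\partial_s^+\varphi(0)$ are empty. The derivative vanishes at points tending to zero, so $0\in\partial\varphi(0)$. Thus both (1.2) and (1.3) hold at the origin. On the other hand, $\varphi(x)\ge-|x|/2$, with equality at points tending to zero from either side. Hence $\partial_c^+\varphi(0)=[-\frac12,\frac12]$, and (4.6) rejects the origin.

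For regular Lipschitz costs the conditions of [12] are already the best ones. Every closed Fermat set contains each $x^*\in\widehat\partial\varphi(\bar x)$, as the test functions $g=\varepsilon\|\cdot-\bar x\|-\langle x^*,\cdot-\bar x\rangle$ show. Every Fermat set also meets $-\partial(-\varphi)(\bar x)$, as $g=\varphi(\bar x)-\varphi$ shows. The gain therefore concerns costs that are neither lower nor upper regular.

We finish this section by examining the assumptions.

**Example 4.5 (rays do not suffice).** Let $\varphi(s,t):=-\big|t-s\sin\ln|s|\big|$, extended continuously to $s=0$, and let $\Omega:=\{\varphi=0\}$. For every $h\in\mathbb R^2$,
$$\liminf_{\tau\downarrow0}\varphi(\tau h)/\tau=-|h_1|-|h_2|.$$
Hence $x^*=(1,0)$ passes the test (1.4) along all rays. But $\Omega$ is the graph of a Lipschitz function, so $(-1,0)\notin N(0;\Omega)$.

**Example 4.6 (failure without the Lipschitz and SNC assumptions).** Let $\Omega:=\{(t,t^2,t^3,\dots)\mid|t|\le\frac12\}\subset\ell^2$. Let $\varphi:=0$ on $\Omega$ and $\varphi:=-1$ elsewhere. The nonzero points of $\Omega$ are linearly independent, so each finite-dimensional subspace contains only finitely many of them. Hence $\partial_c^+\varphi(0)=\ell^2$. However, $N(0;\Omega)$ is orthogonal to the first basis vector, so (4.6) fails.

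The next construction adapts that of Avilés, Martínez-Cervantes, and Rodríguez [1, Section 4]. It uses the continuum hypothesis, and we have no example without it.

**Example 4.7 (failure in a non-WCG Asplund space).** Assume the continuum hypothesis. Partition $\mathbb N$ into blocks $F_k$ with $|F_k|=k$. Enumerate by $\xi<\omega_1$ all sequences $(\mu_k)_{k\in M}$, where $M\subset\mathbb N$ is infinite and $\mu_k$ is a probability measure on $F_k$. We construct sets $A_\xi\subset\mathbb N$ with pairwise finite intersections such that:

(α) $|F_k\setminus A|\to\infty$ for every finite union $A$ of these sets;

(β) the $\xi$th sequence satisfies $\mu_k(A_\zeta)\not\to0$ for some $\zeta\le\xi$.

At stage $\xi$, list the earlier sets as $B_1,B_2,\dots$, adding empty sets if necessary. If (β) already holds, put $A_\xi:=\emptyset$. Otherwise choose $n_k\to\infty$ so slowly that $R_k:=F_k\setminus(B_1\cup\dots\cup B_{n_k})$ satisfies $|R_k|\to\infty$, and $\mu_k(R_k)\to1$ along $M$. Let $A_\xi$ consist of $\lceil|R_k|/2\rceil$ points of largest mass from each $R_k$, $k\in M$. All the requirements are preserved.

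Let $X$ be the closed span in $\ell^\infty$ of $c_0$ and the vectors $1_{A_\xi}$. The quotient $X/c_0$ is a space of the form $c_0(I)$. Hence $X$ is Asplund, by the three-space property. Define the Lipschitz functions
$$g(x):=\inf_k\Big\{\frac1k+\max_{n\in F_k}x_n\Big\},\qquad\varphi:=\max\{-g,0\}.$$
Then $g$ is admissible for $\varphi$ at $0$. By (α) and density, $\liminf_k\max_{n\in F_k}h_n\ge0$ for all $h\in X$. Therefore $g(th)\ge-o(t)$ as $t\downarrow0$, and $\varphi$ has Gâteaux derivative $0$ at the origin.

Let $x^*\in\widehat\partial g(x)$. If the infimum defining $g(x)$ were not attained, then for each $t>0$ we would have
$$g(x-t1_{F_k})\le g(x)-t+o(1)$$
along a sequence $k\to\infty$. This is impossible for small $t$, because $\langle x^*,1_{F_k}\rangle\to0$. Thus the infimum is attained at some $k$, and $1/k\le2\|x\|$. It follows that $x^*$ is a probability measure on $F_k$.

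By (β), we conclude that $0\notin\partial g(0)$. So (4.6) fails for the Lipschitz cost $\varphi(x)+\alpha$ on the SNC set $\operatorname{epi}g$.

## 5 Majorant Conditions under Operator and Functional Constraints

Consider the problem
$$\text{minimize }\varphi_0(x)\text{ subject to }\varphi_i(x)\le0\ \ (i=1,\dots,m),\quad x\in\Lambda:=\Omega\cap F^{-1}(\Theta),\tag{5.1}$$
where $F\colon X\rightrightarrows Y$, the sets $\Omega$, $\Theta$, and $\operatorname{gph}F$ are closed, and all $\varphi_i$ are finite at $\bar x$.

Recall that $x^*\in D_N^*F(\bar x,\bar y)(y^*)$ means $(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)$. The mixed coderivative $D_M^*F$ additionally requires norm convergence of the $Y^*$-components of the approximating Fréchet normals. The mapping $F$ is SNC if its graph is. It is *PSNC* at $(\bar x,\bar y)$ if, for Fréchet normals $(x_k^*,y_k^*)$ to its graph at points tending to $(\bar x,\bar y)$, the relations $x_k^*\to0$ weak\* and $\|y_k^*\|\to0$ imply $\|x_k^*\|\to0$.

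We impose the assumptions of [12, Theorem 4.1(iii)]. First, $M(x):=F(x)\cap\Theta$ is inner semicompact around $\bar x$. This means that, for $x$ near $\bar x$ and $x_k\to x$ with $M(x_k)\ne\emptyset$, some sequence $y_k\in M(x_k)$ has a convergent subsequence. Second, one of the following holds at the relevant points for all $\bar y\in M(\bar x)$:

- $\Omega$ is SNC and $F^{-1}$ is PSNC;
- $\Omega$ and $\Theta$ are SNC;
- $F$ is PSNC and $\Theta$ is SNC;
- $F$ is SNC.

Let $\mathcal P$ be the set of pairs $(y^*,u^*)$ such that $y^*\in N(\bar y;\Theta)$ and $u^*\in D_N^*F(\bar x,\bar y)(y^*)$ for some $\bar y\in M(\bar x)$. The calculus rules combined in the proof of [12, Theorem 4.1(iii)] show that $\Lambda$ is locally closed and that the following alternative holds. Either some nonzero $(y^*,u^*)\in\mathcal P$ satisfies $-u^*\in N(\bar x;\Omega)$, or
$$N(\bar x;\Lambda)\subset\{u^*\mid(y^*,u^*)\in\mathcal P\}+N(\bar x;\Omega).\tag{5.2}$$

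**Theorem 5.1 (multiplier rule via Fermat sets).** *Let $\bar x$ be a local solution of (5.1) under the above assumptions, with $X$ and $Y$ Asplund. Given $x_0^*,\dots,x_m^*\in X^*$, let $C$ be a Fermat set at $\bar x$ of*
$$\rho(x):=\max_{0\le i\le m}\{\varphi_i(x)-\varphi_i(\bar x)-\langle x_i^*,x-\bar x\rangle\}.$$
*Then there are $c^*\in C$, $\lambda_0,\dots,\lambda_m\ge0$, and $(y^*,u^*)\in\mathcal P$ such that $\lambda_i\varphi_i(\bar x)=0$ for $i\ge1$ and*
$$0\in\sum_{i=0}^m\lambda_i(x_i^*+c^*)+u^*+N(\bar x;\Omega),\qquad(\lambda_0,\dots,\lambda_m,y^*,u^*)\ne0.$$

**Proof.** After intersecting with a small ball, we may assume that $\Lambda$ is closed. Put $a_0:=0$, $a_i:=\varphi_i(\bar x)$ for $i\ge1$, and
$$g(x):=\max_{0\le i\le m}\{a_i+\langle x_i^*,x-\bar x\rangle\}+\delta(x;\Lambda).$$
For $x\in\Lambda$ near $\bar x$, optimality gives an index $i$ with $a_i+\varphi_i(x)-\varphi_i(\bar x)\ge0$. Hence $g$ is admissible for $\rho$.

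The basic sum rule with one Lipschitz summand [13, Theorem 3.36] now gives $c^*\in C$ with
$$-c^*\in\partial g(\bar x)\subset\operatorname{co}\{x_i^*\mid a_i=0\}+N(\bar x;\Lambda).$$
If (5.2) holds, the conclusion follows with $\sum\lambda_i=1$. In the other alternative it holds with all $\lambda_i=0$. $\square$

One may take $C=\{0\}$ whenever one $x_i^*$ belongs to $\partial_s^+\varphi_i(\bar x)$ and the others are Fréchet upper subgradients, because then $0\in\partial_s^+\rho(\bar x)$. This contains [12, Theorem 4.1(iii)]. With $F$ single-valued and $\Theta=\{0\}\subset\mathbb R^r$, it also contains [12, Theorem 4.4] without the assumption of a smooth bump function.

If $X$ is WCG and all $\varphi_i$ are Lipschitz around $\bar x$, one may also take $C=\{0\}$ when one $x_i^*$ belongs to $\partial_c^+\varphi_i(\bar x)$ and the others are Dini–Hadamard upper subgradients. Finally, for a Lipschitz cost, the choice $m=0$, $x_0^*=0$, and $C=\partial\varphi_0(\bar x)$ gives the lower condition of [12, Theorem 4.2].

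## 6 Majorant Conditions under Equilibrium Constraints

We close with the problem
$$\text{minimize }\varphi(x,y)\text{ subject to }y\in S(x),\ x\in\Omega.\tag{6.1}$$

**Theorem 6.1 (Fermat sets for equilibrium constraints).** *Let $(\bar x,\bar y)$ be a local solution of (6.1) with finite cost, where $X,Y$ are Asplund and $\Omega$, $\operatorname{gph}S$ are closed. Assume that $S$ is PSNC at $(\bar x,\bar y)$ or $\Omega$ is SNC at $\bar x$, and that*
$$D_M^*S(\bar x,\bar y)(0)\cap(-N(\bar x;\Omega))=\{0\}.$$
*Then every Fermat set of $\varphi$ at $(\bar x,\bar y)$ contains a pair $(x^*,y^*)$ with*
$$-x^*\in D_N^*S(\bar x,\bar y)(y^*)+N(\bar x;\Omega).\tag{6.2}$$
*In particular, (6.2) holds for all $(x^*,y^*)\in\partial_s^+\varphi(\bar x,\bar y)$. If $X,Y$ are WCG and $\varphi$ is Lipschitz around $(\bar x,\bar y)$, or if both spaces are finite-dimensional, it holds for all $(x^*,y^*)\in\partial_c^+\varphi(\bar x,\bar y)$.*

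**Proof.** As verified in the proof of [12, Theorem 5.1], the assumptions ensure the intersection rule
$$N\big((\bar x,\bar y);\operatorname{gph}S\cap(\Omega\times Y)\big)\subset N((\bar x,\bar y);\operatorname{gph}S)+N(\bar x;\Omega)\times\{0\}.$$
The indicator function of the feasible set is admissible, so every Fermat set meets the negative of the left-hand side. This gives (6.2). The remaining assertions follow from Corollary 3.2 and Theorem 4.4(i). $\square$

The Fermat property is also necessary here, in the sense of Proposition 2.2. Suppose that $C\subset X^*$ is not a Fermat set of $\varphi_0$ at $\bar x$, and take an admissible $g$ with $0\notin C+\partial g(\bar x)$. The problem with $Y=\mathbb R$, $\Omega=X$, $\operatorname{gph}S=\operatorname{epi}g$, and cost $\varphi_0(x)+y$ satisfies all the assumptions of Theorem 6.1 at $(\bar x,0)$. Yet no element of $C\times\{1\}$ satisfies (6.2).

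## References

[1] Avilés, A., Martínez-Cervantes, G. and Rodríguez, J.: Weak\*-sequential properties of Johnson–Lindenstrauss spaces, *J. Funct. Anal.* **276** (2019); arXiv:1804.10350.

[2] Blackwell, D.: An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* **6** (1956), 1–8.

[3] Borwein, J. M. and Fitzpatrick, S.: Weak\* sequential compactness and bornological limit derivatives, *J. Convex Anal.* **2** (1995), 59–67.

[4] Dolgopolik, M. V.: Abstract convex approximations of nonsmooth functions, *Optimization* **64** (2015); arXiv:1810.00979.

[5] Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S.: Curves of descent, *SIAM J. Control Optim.* **53** (2015), 114–138.

[6] Gfrerer, H.: Linearized M-stationarity conditions for general optimization problems, *Set-Valued Var. Anal.* **27** (2019); arXiv:1807.08480.

[7] Ioffe, A. D.: Approximate subdifferentials and applications II, *Mathematika* **33** (1986), 111–128.

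[8] Ishii, H.: Perron's method for Hamilton–Jacobi equations, *Duke Math. J.* **55** (1987), 369–384.

[9] Kruger, A. Y.: Stationarity and regularity of real-valued functions, *Appl. Comput. Math.* **5** (2006), 79–93.

[10] Kruger, A. Y. and Mehlitz, P.: Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, *ESAIM Control Optim. Calc. Var.* **28** (2022); arXiv:2110.07268.

[11] Mao, W. and Ye, J. J.: Directional optimality conditions for optimization problems in Asplund spaces, arXiv:2608.26328 (2026).

[12] Mordukhovich, B. S.: Necessary conditions in nonsmooth minimization via lower and upper subgradients, Research Report 2003 #16, Wayne State University; *Set-Valued Anal.* **12** (2004), 163–193.

[13] Mordukhovich, B. S.: *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, Berlin, 2006.

[14] Mordukhovich, B. S., Nam, N. M. and Yen, N. D.: Fréchet subdifferential calculus and optimality conditions in nondifferentiable programming, *Optimization* **55** (2006), 685–708.

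[15] Mordukhovich, B. S. and Shao, Y.: Nonsmooth sequential analysis in Asplund spaces, *Trans. Amer. Math. Soc.* **348** (1996), 1235–1280.

[16] Pshenichnyi, B. N.: *Convex Analysis and Extremal Problems*, Nauka, Moscow, 1980.

[17] Uderzo, A.: First-order approximations of multifunctions defined implicitly by "split" feasibility problems with applications to optimization, arXiv:2608.28319 (2026).
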